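# How Large Can a Dataset Be and Still Resist Few Known Inputs?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dataset of $m$ records in $\mathbb R^n$ is released after a secret orthogonal transformation, and an attacker knows $k$ randomly chosen records together with their images. We ask how large the dataset can be before some other record is recovered with relative error $\varepsilon$, however the records are arranged. When $k\to\infty$ and $k=o(n)$, the answer is $(1/\varepsilon)^{n+o(n)}$. Above this size every dataset is breached by almost every set of known inputs. Below it, isotropic Gaussian data defeats every attack. For $k=1$ the question is the open spherical code problem, but for every fixed $k$ we determine the exponent to within $\varepsilon^{k-1}$. For all $k<n$ and $m\ge6n$, we also show that the largest error a dataset can force on the attacker is $\sqrt{1-k/n}\;m^{-1/(n-k)}$, up to an absolute constant. With 4 known inputs and 15% error, the largest resistant dataset in high dimension has between $6.66^n$ and $6.69^n$ records.

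## 1. Introduction

A data owner who wants her records clustered, but not read, can rotate them in secret and publish the result. Distances survive, so distance-based mining loses no accuracy. The danger comes from insiders, each of whom knows one original record.

Giannella, Liu and Kargupta [1] showed that this danger begins well before the known records span the space. Their attack links the known inputs to their images and then targets the most vulnerable remaining record. This is the record whose distance to the span of the known inputs is smallest relative to its length. On a real 16-dimensional dataset, four known inputs were enough for a 7% error.

Their analysis takes the dataset as given. It does not say whether a better arranged dataset would have survived, or whether size alone eventually forces a breach. We therefore ask: *how many records can a dataset have, if a random set of $k$ known inputs is to leave all the other records private?*

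**Summary of our contributions:** We call this number the *capacity* and prove the following.

1. For $k=o(n)$, the capacity is $e^{Rn+o(n)}$ with
$$\log(1/\varepsilon)\le R\le\log(1/\varepsilon)+\varepsilon^{k-1}.$$
The upper bound comes from an explicit inequality that holds for every dataset in every dimension (Theorem 4.3). The lower bound is attained by Gaussian data and holds against all attacks (Theorem 4.1).
2. For every $k<n$ and $m\ge 6n$, the largest error that a dataset can force is of order $\sqrt{1-k/n}\;m^{-1/(n-k)}$ (Theorem 4.5).
3. The threshold $\log(1/\varepsilon)$ is unchanged when spans are replaced by affine hulls, as happens when the perturbation includes a translation (Theorem 4.6).

With one known input, a resistant dataset is essentially a spherical code, and the known upper and lower bounds are exponentially far apart. Our result shows that a second known input reduces the gap in the exponent to at most $\varepsilon$, and that each further input multiplies this bound by $\varepsilon$.

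**Paper organization:** Section 2 reviews earlier work and Section 3 gives the definitions. Section 4 states the results and outlines the arguments. Section 5 evaluates the bounds numerically, and Section 6 lists what remains open. Full proofs are in the appendix.

## 2. Related Work

We first discuss attacks, and then the geometric problems closest to ours.

### 2.1 Attacks Based on Known Inputs

Liu *et al.* [2] introduced the known input-output attack. Giannella *et al.* [1] added the linking step and analyzed the breach probability of a given record. Chen *et al.* [3] and Wong *et al.* [4] considered attackers with enough inputs to determine the transformation. None of these papers gives a guarantee for all datasets when $k<n$, and to our knowledge the capacity has not been studied.

Cairney-Leeming *et al.* [5] recently found a sharp transition for reconstruction under differential privacy. Their transition is in the privacy budget of a noisy mechanism, whereas ours is in the size of a dataset released without noise.

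### 2.2 Codes, Packings and Frames

**Spherical codes:** The Chabauty–Shannon–Wyner bound (see [6]) provides $(1/\varepsilon)^{n+o(n)}$ lines whose pairwise angles have sine greater than $\varepsilon$. The upper bound of Kabatiansky and Levenshtein [7] was improved in 2026 [8], but an exponential gap remains. As $\varepsilon\to0$ the problem becomes sphere packing. There, even after the further improvement of Zubrilina [9], the upper bound is about $1.315^n$ times the lower bound.

Every resistant dataset contains such a code of size at least $m/(2k)$, so these results bound the capacity for all $k$. We know of no better earlier bound. For $k\ge2$ we reduce the gap to $(1+\varepsilon^{k-1})^{n+o(n)}$. We do not improve the bounds on spherical codes themselves.

**Multiple packings:** Blachman and Few [10] studied caps that cover no point more than a bounded number of times. For these a volume bound with exponent $\log(1/\varepsilon)$ is immediate. Resistance contains no such hypothesis, since it constrains only the neighborhoods of certain subspaces.

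**Superimposed codes:** Euclidean superimposed codes [11] and their weighted versions [12] require *all* short sums of codewords to be separated. Their rates tend to zero as the sums get longer. We constrain only a typical set of $k$ records, and the rate stays positive.

**Random subframes:** Haikin *et al.* [13] extended Welch's bound [14] to low moments of random subsets of a frame. For large $k$ we also use Welch's bound, once for each known input.

**Borrowed techniques:** Our main proof combines three classical ideas. It bounds a Kraft sum by passing to long words, as in McMillan's theorem [15]. It compares the volumes of the pieces of a self-similar construction [16]. It counts words through a stationary Markov chain, as Alon *et al.* [17] count walks. Maps that move points along meridians were used for codes by Barg and Musin [18], and the telescoping of mutual information in Lemma A.4 is familiar from correlation rounding [19].

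## 3. Safe Sets of Known Inputs and Capacity

### 3.1 Notation and Conventions

The dataset $X$ consists of non-zero records $x_1,\dots,x_m\in\mathbb R^n$. Throughout, $1\le k<\min(n,m)$, $d=n-k$ and $0<\varepsilon<1$. For a set $S$ of indices, $X_S$ denotes the corresponding records. Logarithms are natural, and $H$ is Shannon entropy.

For $D\ge2$, let $V_D(s)$ be the probability that a uniform unit vector in $\mathbb R^D$ lies within distance $s$ of a fixed line through the origin. Lemma A.1 shows that
$$\frac{s^{D-1}}{\sqrt{2D}}\le V_D(s)\le s^{D-1}\qquad(0\le s\le1).\tag{1}$$

A *random tuple* of a family of sets is a uniformly random ordering of a uniformly random member.

### 3.2 Perturbation and Privacy Breach

The owner releases the records $y_i=Mx_i$ in a secret order, where $M$ is a secret orthogonal matrix. The attacker knows $X_S$ for a uniformly random $k$-set $S$. She names a released record $y_j$ with $j\notin S$ and outputs an estimate $\hat x$. Following [1], an *$\varepsilon$-privacy breach* occurs if $\|\hat x-x_j\|\le\varepsilon\|x_j\|$.

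We assume that the known inputs have been linked to their images $Y_S$. The linking algorithm of [1] achieves this whenever the records have distinct lengths, and the quantities defined next do not depend on the lengths.

### 3.3 Capacity

Put
$$\delta(S)=\min_{j\notin S}\frac{\operatorname{dist}(x_j,\operatorname{span}X_S)}{\|x_j\|}.$$
The attacker can compute each of these ratios from the released data. She picks a minimizing $j$, writes the projection of $y_j$ on $\operatorname{span}Y_S$ as $\sum_{i\in S}c_iy_i$, and outputs $\sum_{i\in S}c_ix_i$. This *projection attack* has relative error exactly $\delta(S)$. The randomized estimate of [1] has error between $\delta(S)$ and $2\delta(S)$ on the same record.

**Definition 3.1.** A $k$-set $S$ is *$\varepsilon$-safe* if $\delta(S)>\varepsilon$. A dataset is *$(k,\varepsilon)$-resistant* if at least half of its $k$-sets are $\varepsilon$-safe. The *capacity* $m^*(n,k,\varepsilon)$ is the largest size of a resistant dataset in $\mathbb R^n$. Likewise, $\varepsilon^*(n,k,m)$ is the supremum of the $\varepsilon$ for which some dataset of $m$ records is resistant.

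### 3.4 Example

Let $n=2$ and $k=1$, and place one record on each of $m$ equally spaced lines. Then $\delta(S)=\sin(\pi/m)$ for every $S$. This dataset is resistant exactly when $m<\pi/\arcsin\varepsilon$.

## 4. Capacity Against Known Input Attacks

We first exhibit large resistant datasets. We then develop an inequality showing that no dataset does much better.

### 4.1 Datasets That Resist

For $\varepsilon<\sqrt{d/n}$, define
$$g(\varepsilon)=\Big(\frac{\varepsilon^2n}{d}\Big)^{d/2}\Big(\frac{(1-\varepsilon^2)n}{k}\Big)^{k/2}.$$

**Theorem 4.1.** *Let the records be independent standard Gaussian vectors, and let $\varepsilon<\varepsilon_1<\sqrt{d/n}$.*

*(a) Each $k$-set fails to be $\varepsilon$-safe with probability at most $m\,g(\varepsilon)$. Hence a resistant dataset of size $m$ exists whenever $m\,g(\varepsilon)\le1/2$.*

*(b) If $M$ is uniformly distributed and independent of the data, then every attack achieves an $\varepsilon$-privacy breach with probability at most $m\,g(\varepsilon_1)+(\varepsilon/\varepsilon_1)^{d-1}$.*

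This is a standard random coding argument, given in Appendix A.2.

### 4.2 A Kraft-Type Inequality for Spans

The following result, proved in Appendix A.3, is the source of all our upper bounds.

**Theorem 4.2.** *Let $\mathcal G$ be a finite non-empty family of $K$-sets with union $\Lambda$. For each $v\in\Lambda$, let $u_v\in\mathbb R^D$ be a unit vector and let $a_v\in(0,1)$, where $D\ge2$. Suppose that*
$$\operatorname{dist}\big(u_v,\operatorname{span}\{u_w:w\in G\}\big)>a_v+\prod_{w\in G}a_w\qquad(G\in\mathcal G,\ v\in\Lambda\setminus G).\tag{2}$$
*Then a random tuple $(Z_1,\dots,Z_K)$ of $\mathcal G$ satisfies*
$$H(Z_K\mid Z_1,\dots,Z_{K-1})\le\log K-\mathbb E\log V_D(a_{Z_1}).\tag{3}$$
*In particular, if all $a_v$ equal $a$ and $\mathcal G$ consists of a fraction $q$ of the $K$-subsets of an $N$-element set, then*
$$q\,(N-K+1)\le K/V_D(a).\tag{4}$$

The key points are as follows. The usual volume argument surrounds each codeword by a cap of *half* the separation. We want caps of nearly the full separation, and these may overlap heavily.

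To handle this, we give each $v$ a map $f_v$ that squeezes the whole space of lines into the cap of radius $a_v$ around $u_v$. We compose these maps along words in which every $K$ consecutive letters form a member of $\mathcal G$. The image of a word lies very close to the span of its first $K$ letters, so by (2) it misses the caps of all other letters. A point of the image therefore determines the first letter up to $K$ choices. Inverting that letter's map and repeating shows that the images of long words overlap little. Comparing their volumes with their number gives (3).

### 4.3 Few Known Inputs

**Theorem 4.3.** *If a fraction $p$ of the $k$-sets of a dataset are $\varepsilon$-safe, then*
$$p\,(m-k+1)\ \le\ \frac{k}{V_n\big(\varepsilon/(1+\varepsilon^{k-1})\big)}\ \le\ k\sqrt{2n}\,\Big(\frac{1+\varepsilon^{k-1}}{\varepsilon}\Big)^{n-1}.$$

**Proof:** Assume $p>0$ and put $a=\varepsilon/(1+\varepsilon^{k-1})$. Then $a+a^k\le a(1+\varepsilon^{k-1})=\varepsilon$. So the family of safe sets satisfies (2) with $u_v=x_v/\|x_v\|$ and $a_v=a$. Apply (4) and (1). ∎

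*Example revisited:* For $n=2$ and $k=p=1$, the theorem gives $m\le\pi/(2\arcsin(\varepsilon/2))$. Equally spaced lines attain this up to a factor that tends to one as $\varepsilon\to0$.

**Corollary 4.4.** *Fix $\varepsilon$, and let $n\to\infty$ with $k=o(n)$. Then*
$$\log\frac1\varepsilon-o(1)\le\frac1n\log m^*(n,k,\varepsilon)\le\log\frac1\varepsilon+\log(1+\varepsilon^{k-1})+o(1).$$
*Suppose also that $k\to\infty$, however slowly, and that $\frac1n\log m\to R$.*

*(a) If $R>\log(1/\varepsilon)$, the projection attack breaches every dataset with probability $1-e^{-\Omega(n)}$.*

*(b) If $R<\log(1/\varepsilon)$, every attack in the Gaussian model of Theorem 4.1(b) succeeds with probability $e^{-\Omega(n)}$.*

**Proof:** The upper bound and (a) follow from Theorem 4.3. Since $k=o(n)$, we have $\frac1n\log g(s)\to\log s$ for each fixed $s\in(0,1)$. The lower bound now follows from Theorem 4.1(a). For (b), apply Theorem 4.1(b) with $\varepsilon<\varepsilon_1<e^{-R}$. ∎

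### 4.4 Any Number of Known Inputs

When $k$ is comparable to $n$, the known inputs help the attacker in two further ways. They reduce the dimension in which the other records can hide, and they shorten the hidden components.

To capture both effects, we project out all but $K$ of the known inputs and apply Theorem 4.2 in the quotient. The radii $a_v$ then depend on the lengths of the projected records, which we control by Welch's bound. The details are in Appendix A.4.

**Theorem 4.5.** *(a) For all $1\le k<n$ and $m\ge6n$,*
$$0.3\,\sqrt{1-\tfrac kn}\;m^{-1/(n-k)}\le\varepsilon^*(n,k,m)\le46\,\sqrt{1-\tfrac kn}\;m^{-1/(n-k)}.$$

*(b) Let $k/n\to\alpha\in(0,1)$ and $\frac1n\log m\to R\in(0,\infty)$, and put $B=\sqrt{1-\alpha}\;e^{-R/(1-\alpha)}$. Then*
$$\alpha^{\alpha/(2-2\alpha)}B\le\liminf\varepsilon^*\le\limsup\varepsilon^*\le B.$$

*Comment:* The factor $\alpha^{\alpha/(2-2\alpha)}$ is at least $e^{-1/2}$ and tends to one as $\alpha\to0$.

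### 4.5 General Distance-Preserving Perturbation

If a secret translation is added, only affine combinations carry over from the released records to the originals. Call $S$ *affinely $\varepsilon$-safe* if $\operatorname{dist}(x_j,\operatorname{aff}X_S)>\varepsilon\|x_j\|$ for all $j\notin S$. A bounded number of known inputs suffices to build a substitute for the origin, which gives the following result (Appendix A.5).

**Theorem 4.6.** *Let $0<\eta<1$ and $J=1+\lceil\log(1/\eta)/\log(1+\eta)\rceil$, and assume $k>J$. Put $b=\varepsilon/(1+\eta)$. If a fraction $p$ of the $k$-sets of a dataset are affinely $\varepsilon$-safe, then*
$$p\,(m-k+1)\le k^{J+1}\sqrt{2n}\,\Big(\frac{1+b^{k-J-1}}{b}\Big)^{n-1}.$$

Safe sets are affinely safe, and $\eta$ is arbitrary. So the affine capacity is also $(1/\varepsilon)^{n+o(n)}$ when $k\to\infty$ and $k=o(n)$.

*Comment:* Above this size, the attacker's list of projection estimates contains a breach for almost every $S$. She knows the absolute error of each estimate. However, a translation hides the lengths $\|x_j\|$, so she may not know which estimate has the smallest relative error.

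## 5. Numerical Values and Discussion

The experiments in [1] mostly use $\varepsilon=0.15$. For this value, Corollary 4.4 gives the following asymptotic bounds on $(m^*)^{1/n}$.

| Known inputs $k$ | 2 | 3 | 4 | $k\to\infty$ |
|---|---|---|---|---|
| Lower bound | 6.666 | 6.666 | 6.666 | $20/3$ |
| Upper bound | 7.667 | 6.817 | 6.690 | $20/3$ |

Against the best possible dataset, four insiders are thus almost as effective as any sublinear number.

The real dataset in [1] has $n=16$ and $m=18{,}668$. For $k=4$ we find $m\,g(0.28)<0.34$, so some dataset of the same shape is resistant at 28% error. The 7% breach reported there therefore reflects the structure of that dataset and is not forced by its size.

## 6. Conclusion

We determined the size at which orthogonal perturbation must fail against a small random group of insiders. For a growing but sublinear number of known inputs, the threshold is $(1/\varepsilon)^{n+o(n)}$ records, and no dataset has a better exponent than isotropic Gaussian data.

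Three questions remain open. For fixed $k\ge2$, we do not know whether the term $\varepsilon^{k-1}$ is needed. For $k$ proportional to $n$, our asymptotic bounds on $\varepsilon^*$ differ by a factor of up to $\sqrt e$. We expect Gaussian data to be optimal there too, but have not proved it. Finally, a dataset with many repeated lengths and distances may obstruct the linking step, and we have not studied what this could gain.

## Appendix A. Supplementary Material

### A.1 The Measure of a Cap

**Lemma A.1.** *$V_D$ is an increasing bijection of $[0,1]$ that satisfies (1). Moreover, $V_D(as)\ge V_D(a)V_D(s)$ for $a,s\in[0,1]$.*

**Proof:** Let $W_j=\int_0^{\pi/2}\sin^j\theta\,d\theta$. The angle between a uniform unit vector and a fixed line has density $\sin^{D-2}\theta/W_{D-2}$ on $[0,\pi/2]$. Hence
$$V_D(s)=\frac1{W_{D-2}}\int_0^s\frac{t^{D-2}}{\sqrt{1-t^2}}\,dt=\sum_{i\ge D-1}c_is^i,$$
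where $c_i\ge0$ and $\sum_ic_i=1$. This gives the first claim and the upper bound in (1).

Wallis' identity $jW_jW_{j-1}=\pi/2$ gives $W_{D-1}^2\ge W_{D-1}W_D=\pi/(2D)$, and so
$$c_{D-1}=\frac1{(D-1)W_{D-2}}=\frac2\pi W_{D-1}\ge\sqrt{\frac2{\pi D}}\ge\frac1{\sqrt{2D}}.$$
This proves the lower bound in (1).

Finally, let $I$ be a random integer with $\Pr(I=i)=c_i$. Both $a^I$ and $s^I$ are non-increasing in $I$. By Chebyshev's association inequality, $\mathbb E\,a^Is^I\ge\mathbb E\,a^I\;\mathbb E\,s^I$. ∎

*Comment:* The closed form for caps in [1] has $\sin^{D-1}$ where $\sin^{D-2}$ is required. We do not use that formula.

### A.2 Proof of Theorem 4.1

We use Lemma 2.2(a) of [20]. If $L$ is the squared length of the projection of a uniform unit vector in $\mathbb R^n$ on a fixed subspace of dimension $d<n$, and $0<\beta<1$, then
$$\Pr(L\le\beta d/n)\le\beta^{d/2}\Big(1+\frac{(1-\beta)d}{n-d}\Big)^{(n-d)/2}.$$
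For $\beta=\varepsilon^2n/d$, the right side equals $g(\varepsilon)$.

(a) Condition on $X_S$, whose span has dimension $k$ almost surely. Apply the bound to its orthogonal complement and sum over $j\notin S$. The expected fraction of unsafe sets is therefore at most $m\,g(\varepsilon)$, and some dataset does no worse than this expectation.

(b) We may reveal the order of the records and the set $S$ to the attacker. Since Gaussian vectors are rotation invariant, the released dataset $Y$ is independent of $M$. Fix $Y$. If $Q$ is an orthogonal matrix fixing every vector of $Y_S$, then replacing $M^{-1}$ by $M^{-1}Q$ changes neither its law nor $X_S$.

It follows that, given the attacker's view, the component of $x_j$ orthogonal to $\operatorname{span}X_S$ is uniform on a sphere in a $d$-dimensional space. The radius of this sphere, the length $\|x_j\|$ and the value $\delta(S)$ are all determined by her view.

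If $S$ is $\varepsilon_1$-safe, the radius exceeds $\varepsilon_1\|x_j\|$ whichever $j$ she picks. A breach requires the component to be within $\varepsilon\|x_j\|$ of a point of her choice, and hence of a line through the origin of her choice. For $d\ge2$ this has probability at most $V_d(\varepsilon/\varepsilon_1)\le(\varepsilon/\varepsilon_1)^{d-1}$. For $d=1$ the last bound is trivial. By (a), $S$ fails to be $\varepsilon_1$-safe with probability at most $m\,g(\varepsilon_1)$. ∎

### A.3 Proof of Theorem 4.2

We need two lemmas. Let $\mathbb P$ be the space of lines through the origin of $\mathbb R^D$, with uniform probability measure $\sigma$. For a line $\ell$ and a subspace $L$, let $\operatorname{dist}(\ell,L)$ be the distance from a unit vector of $\ell$ to $L$. For two lines this is the sine of their angle, so it is symmetric.

**Lemma A.2.** *Let $u$ be a unit vector and $0<a<1$. There is an injective map $f$, defined on the lines not orthogonal to $u$, such that*

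*(i) $\sigma(f(A))=V_D(a)\,\sigma(A)$ for every Borel set $A\subseteq\mathbb P$;*

*(ii) $\operatorname{dist}(f(\ell),L)\le a\operatorname{dist}(\ell,L)$ for every subspace $L$ containing $u$.*

Here $f(A)$ means the image of the part of $A$ on which $f$ is defined.

**Proof:** A line not orthogonal to $u$ is spanned by $\sqrt{1-s^2}\,u+sz$, where $0\le s<1$ and $z$ is a unit vector orthogonal to $u$. The vector $z$ is unique when $s>0$. Let $f$ keep $z$ and replace $s$ by the number $\tilde s$ with
$$V_D(\tilde s)=V_D(a)V_D(s).$$
This map is a homeomorphism onto an open cap.

Under $\sigma$, the variable $V_D(s)$ is uniform on $[0,1]$ and independent of $z$. The map multiplies this variable by $V_D(a)$, which proves (i). If $u\in L$, then $\operatorname{dist}(\ell,L)=s\operatorname{dist}(z,L)$. Lemma A.1 gives $\tilde s\le as$, which proves (ii). ∎

**Lemma A.3.** *Let a family consist of a fraction $q>0$ of the $k$-subsets of an $m$-element set. For its random tuple, put $H_i=H(Z_i\mid Z_1,\dots,Z_{i-1})$. Then*
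$$H_{k-j+1}\ge\log(m-k+1)+\frac{\log q}{j}\qquad(1\le j\le k).$$

**Proof:** The tuple is uniform on $q\,m(m-1)\cdots(m-k+1)$ values, so $\sum_iH_i=\log q+\sum_i\log(m-i+1)$. Also $H_i\le\log(m-i+1)$ for each $i$. Hence the last $j$ terms sum to at least $\log q+j\log(m-k+1)$. By exchangeability $H_1\ge\dots\ge H_k$, so $H_{k-j+1}$ is the largest of these terms. ∎

Now we prove Theorem 4.2.

**Proof:** Let $f_v$ be the map of Lemma A.2 for $u_v$ and $a_v$. Call a word $w=w_1\cdots w_t\in\Lambda^t$ *admissible* if every $K$ consecutive letters form a member of $\mathcal G$. Every word of length $K-1$ is admissible. Put
$$A_w=f_{w_1}\big(f_{w_2}(\cdots f_{w_t}(\mathbb P)\cdots)\big).$$
By (i), $\sigma(A_w)=\prod_{i=1}^tV_D(a_{w_i})$.

**Step 1: the overlaps are small.** We claim that for $t\ge K-1$, each line $\ell$ lies in $A_w$ for at most $K^{t-K+1}|\Lambda|^{K-1}$ admissible words $w$ of length $t$. For $t=K-1$ this is the total number of words.

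Let $t\ge K$, and suppose that $\ell\in A_w$ for some admissible $w$ of length $t$. Put $G=\{w_1,\dots,w_K\}\in\mathcal G$ and $L=\operatorname{span}\{u_{w_1},\dots,u_{w_K}\}$. Applying (ii) to the first $K$ maps gives
$$\operatorname{dist}(\ell,L)\le a_{w_1}\cdots a_{w_K}.$$

Let $\bar w$ be any admissible word of length $t$ with $\ell\in A_{\bar w}$, and let $v$ be its first letter. Property (ii) for the subspace $\operatorname{span}\{u_v\}$ shows that $u_v$ is within $a_v$ of $\ell$. The projection of $u_v$ on $\ell$ has length at most one, so
$$\operatorname{dist}(u_v,L)\le a_v+\operatorname{dist}(\ell,L)\le a_v+a_{w_1}\cdots a_{w_K}.$$
By (2), $v\in G$. So there are at most $K$ possible first letters. For each of them, the single line $f_v^{-1}(\ell)$ lies in $A_{\bar w_2\cdots\bar w_t}$, and this shorter word is admissible. The claim follows by induction.

Integrating the claim over $\ell$ gives
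$$\sum_{w\text{ admissible},\ |w|=t}\ \prod_{i=1}^tV_D(a_{w_i})\le K^t|\Lambda|^{K-1}.\tag{5}$$

**Step 2: there are many admissible words.** Let $h=H(Z_K\mid Z_1,\dots,Z_{K-1})$ and $t\ge K$. Generate a random word $\omega$ of length $t$ as follows. Its first $K$ letters are distributed as $(Z_1,\dots,Z_K)$. Each later letter is drawn from the law of $Z_K$, conditioned on $(Z_1,\dots,Z_{K-1})$ being the preceding $K-1$ letters.

The tuples $(Z_2,\dots,Z_K)$ and $(Z_1,\dots,Z_{K-1})$ have the same law. By induction, the process is well defined and every $K$ consecutive letters are distributed as $(Z_1,\dots,Z_K)$. Thus $\omega$ is admissible, each letter is distributed as $Z_1$, and $H(\omega)\ge(t-K+1)h$.

For any positive function $\varphi$ on the admissible words, Jensen's inequality gives $H(\omega)+\mathbb E\log\varphi(\omega)\le\log\sum_w\varphi(w)$. Taking $\varphi(w)=\sigma(A_w)$ and using (5),
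$$(t-K+1)h+t\,\mathbb E\log V_D(a_{Z_1})\le t\log K+(K-1)\log|\Lambda|.$$
Dividing by $t$ and letting $t\to\infty$ proves (3).

In the setting of (4), Lemma A.3 with $j=1$ gives $h\ge\log(q(N-K+1))$. So (4) follows from (3). ∎

### A.4 Proof of Theorem 4.5

We normalize the records to unit length. The first lemma bounds their hidden components.

**Lemma A.4.** *Let $(Z_1,\dots,Z_k)$ be a random tuple of a non-empty family of $k$-sets, each indexing linearly independent records. Define $H_i$ as in Lemma A.3, and put*
$$\lambda_i=\mathbb E\log\operatorname{dist}\big(x_{Z_i},\operatorname{span}\{x_{Z_1},\dots,x_{Z_{i-1}}\}\big).$$
*Then $2\lambda_i\le\log\frac{n-i+1}{n}+H_1-H_i$ for $1\le i\le k$.*

**Proof:** Let $i<k$. Project $x_{Z_i}$ and $x_{Z_{i+1}}$ on the orthogonal complement of $x_{Z_1},\dots,x_{Z_{i-1}}$, which has dimension $n-i+1$. Let $\theta$ be the angle between the two projections. The distance defining $\lambda_{i+1}$ is the length of the second projection times $\sin\theta$. By exchangeability,
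$$\lambda_{i+1}=\lambda_i+\mathbb E\log\sin\theta.$$

Condition on $Z_1,\dots,Z_{i-1}$. Let $\mu$ be the conditional law of $(Z_i,Z_{i+1})$, and let $\nu$ be the common law of its two marginals. Let $C$ be the second moment matrix of the normalized projection under $\nu$. It has trace one and rank at most $n-i+1$, which gives Welch's bound
$$\mathbb E_{\nu\otimes\nu}\cos^2\theta=\operatorname{tr}C^2\ge\frac1{n-i+1}.$$
By Jensen's inequality,
$$\mathbb E_\mu\log\sin^2\theta\le\mathrm{KL}(\mu\,\|\,\nu\otimes\nu)+\log\mathbb E_{\nu\otimes\nu}\sin^2\theta.$$
Averaged over the conditioning, the divergence is $I(Z_i;Z_{i+1}\mid Z_1,\dots,Z_{i-1})=H_i-H_{i+1}$. Therefore
$$2(\lambda_{i+1}-\lambda_i)\le H_i-H_{i+1}+\log\frac{n-i}{n-i+1}.$$
Sum these inequalities, starting from $\lambda_1=0$. ∎

**Lemma A.5.** *Suppose that a fraction $p$ of the $k$-sets are $\varepsilon$-safe, and that $q=p-k/(m-k+1)$ is positive. Let $1\le K\le k$ and $\eta>0$ satisfy either $K=\eta=1$ or $\eta\varepsilon(1+\eta)^{K-1}\ge1$. Then, with $D=d+K$,*
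$$\varepsilon\le(1+\eta)\,q^{-1/(2K)}\sqrt{\frac Dn\cdot\frac m{m-k+1}}\ \Big(\frac{K\sqrt{2D}}{q(m-k+1)}\Big)^{1/(D-1)}.\tag{6}$$

**Proof:** Discard every safe set that is the only safe superset of one of its $(k-1)$-subsets. At most $\binom m{k-1}$ sets are discarded, so the remaining family $\mathcal F$ contains at least a fraction $q$ of all $k$-sets. If $i\in S\in\mathcal F$, then some safe set contains $S\setminus\{i\}$ and omits $i$. Hence
$$\operatorname{dist}(x_i,\operatorname{span}X_{S\setminus\{i\}})>\varepsilon.\tag{7}$$
In particular, Lemma A.4 applies to a random tuple $(Z_1,\dots,Z_k)$ of $\mathcal F$.

Condition on $Z_1,\dots,Z_{k-K}$, and let $T$ be the set of these indices. The last $K$ entries then form a random tuple of
$$\mathcal G=\{S\setminus T:\ T\subseteq S\in\mathcal F\}.$$
Let $P$ be the projection on the orthogonal complement of $X_T$, which has dimension $D$. For $v$ in the union $\Lambda$ of $\mathcal G$, put
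$$r_v=\|Px_v\|,\qquad u_v=\frac{Px_v}{r_v},\qquad a_v=\frac{\varepsilon}{(1+\eta)r_v}.$$
By (7) we have $\varepsilon<r_v\le1$, so $\varepsilon/(1+\eta)\le a_v<1/(1+\eta)$.

We now check (2). For $G\in\mathcal G$ and $v\in\Lambda\setminus G$, the safety of $T\cup G$ gives
$$\operatorname{dist}\big(u_v,\operatorname{span}\{u_w:w\in G\}\big)>\varepsilon/r_v=a_v+\eta a_v.$$

**Case** $\eta\varepsilon(1+\eta)^{K-1}\ge1$: Here $\eta a_v\ge(1+\eta)^{-K}\ge\prod_{w\in G}a_w$, so (2) holds.

**Case** $K=\eta=1$: Here $G=\{w\}$, and $\{v\}$ also belongs to $\mathcal G$. The sine of the angle between $u_v$ and $u_w$ therefore exceeds both $2a_v$ and $2a_w$. So it exceeds $a_v+a_w$, and (2) holds.

Apply (3) and (1), and average over the conditioning. This gives
$$H_k\le\log(K\sqrt{2D})+(D-1)\Big(\lambda_{k-K+1}+\log\frac{1+\eta}{\varepsilon}\Big).$$
Lemma A.3 gives $H_k\ge\log(q(m-k+1))$. Lemmas A.3 and A.4, together with $H_1\le\log m$, give
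$$2\lambda_{k-K+1}\le\log\frac Dn+\log\frac m{m-k+1}-\frac{\log q}K.$$
Combining these three inequalities yields (6). ∎

Now we prove Theorem 4.5.

**Proof:** For the lower bounds, take
$$\varepsilon=\sqrt{d/n}\,(k/n)^{k/(2d)}(2m)^{-1/d}.$$
Then $m\,g(\varepsilon)\le1/2$, so $\varepsilon^*\ge\varepsilon$ by Theorem 4.1(a). Passing to the limit gives the lower bound in (b). Since $(n/k)^k=(1+d/k)^k\le e^d$, we have $(k/n)^{k/(2d)}2^{-1/d}\ge e^{-1/2}/2>0.3$. This gives the lower bound in (a).

For the upper bound in (a), consider a resistant dataset with $m\ge6n$. Then
$$q(m-k+1)\ge(m-3k)/2\ge m/4.$$
Inequality (6) with $K=\eta=1$ gives
$$\varepsilon\le4\sqrt{\frac{d+1}n}\,\Big(4\sqrt{2(d+1)}\Big)^{1/d}m^{-1/d}.$$
Since $d+1\le2d$ and $2(d+1)\le4^d$, the right side is at most $32\sqrt2\,\sqrt{d/n}\;m^{-1/d}$. Finally, $32\sqrt2<46$.

For the upper bound in (b), fix a positive $\varepsilon<\limsup\varepsilon^*$. Resistant datasets exist for this $\varepsilon$ along a subsequence, and they have $q\ge1/2-o(1)$. Fix $\eta>0$ and any $K$ with $\eta\varepsilon(1+\eta)^{K-1}\ge1$. Letting $n\to\infty$ in (6) gives
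$$\varepsilon\le(1+\eta)\,2^{1/(2K)}B.$$
Now let $K\to\infty$, and then $\eta\to0$. ∎

### A.5 Proof of Theorem 4.6

**Step 1: a substitute for the origin.** We show that every $k$-set $S$ has a $J$-subset $T$ with
$$\operatorname{dist}(x_v,\operatorname{aff}X_T)\le(1+\eta)\|x_v\|\qquad(v\in S).\tag{8}$$

Let $c$ start as a shortest record of $X_S$, of length $r$. As long as some record $x$ of $X_S$ has $\|x-c\|>(1+\eta)\|x\|$, replace $c$ by the point nearest the origin on the line through $c$ and $x$. The triangle $0,c,x$ has area at most $\|c\|\|x\|/2$, so the new point has length at most
$$\frac{\|c\|\,\|x\|}{\|x-c\|}<\frac{\|c\|}{1+\eta}.$$
No such $x$ exists once $\|c\|\le\eta r$. The process therefore stops within $J-1$ replacements, and the final $c$ is an affine combination of at most $J$ records. Any $J$-subset $T$ of $S$ containing their indices satisfies (8).

**Step 2: reduction to spans.** Assume $p>0$. Put $K=k-J$, $N=m-J$ and $a=b/(1+b^{K-1})$, so that $a+a^K\le b$. Assign a subset $T$ satisfying (8) to each affinely safe set. Some $T$ is assigned to at least
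$$p\binom mk\Big/\binom mJ=p\binom NK\Big/\binom kJ$$
sets $S$. Let $\mathcal G$ consist of the corresponding sets $S\setminus T$, and let $\Lambda$ be its union. Then $\mathcal G$ contains a fraction $q\ge p/k^J$ of the $K$-sets disjoint from $T$.

For $v\in\Lambda$, let $z_v$ be $x_v$ minus its nearest point in $\operatorname{aff}X_T$. By (8), $\|z_v\|\le(1+\eta)\|x_v\|$. So for $G\in\mathcal G$ and $v\in\Lambda\setminus G$,
$$\operatorname{dist}\big(z_v,\operatorname{span}\{z_w:w\in G\}\big)=\operatorname{dist}(x_v,\operatorname{aff}X_{T\cup G})>\varepsilon\|x_v\|\ge b\|z_v\|.$$

If some $z_v$ is zero, this forces $v$ to lie in every member of $\mathcal G$, and so $q\le K/N$. Otherwise (2) holds for $u_v=z_v/\|z_v\|\in\mathbb R^n$ and $a_v=a$, and (4) applies. In both cases
$$q(N-K+1)\le K/V_n(a).$$
Since $N-K+1=m-k+1$, the theorem follows from (1). ∎
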